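# The Plateau of Natural Gradient Blind Deconvolution on the Cyclic FIR Group and Its Reduction along a Chain of Subgroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the learning time of on-line natural gradient blind deconvolution depends on the number $N$ of taps of a doubly FIR filter. We treat one complex channel, i.i.d. sub-Gaussian sources with QAM symmetry, and independent blocks under cyclic convolution. In this model the invertible doubly FIR filters form a Lie group. First, we prove that the natural gradient rule for whitened signals has a long plateau. On a uniformly random all-pass channel, with high probability, it makes essentially no progress during the first $N^{3-\delta}$ symbols, for any $\delta>0$. This holds for every smooth phase-equivariant activation function with polynomially bounded derivatives, and every constant learning rate below a fixed bound. We then develop a natural gradient algorithm that descends a chain of Lie subgroups, with a new cost function on each. If $N$ is a power of two and the kurtosis is known and nonzero, it deconvolves every invertible noiseless channel from $N^2(\log N)^{O(1)}$ symbols, with probability tending to one. It is equivariant, and uses $O(N)$ memory and $O(\log N)$ operations per symbol.

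**Keywords:** blind deconvolution, Lie group, natural gradient, plateau, equivariance, learning time

## 1. Introduction

Blind deconvolution seeks a filter that undoes an unknown channel without a training sequence. The adaptive rules of Sato [2] and Godard [3] are cheap, but their learning curves may stay flat for a long time. Cardoso and Laheld [4] used the group structure of matrices to make source separation independent of the mixture, and Amari et al. [5] carried the natural gradient over to filters. Zhang, Cichocki and Amari [1] made the one-sided finite impulse response (FIR) filters into a Lie group. In their minimum phase experiments, the natural gradient avoided the plateau of the Bussgang algorithm. They also applied it to nonminimum phase channels, and analyzed its local stability. Global guarantees were later obtained in the cyclic model for batch methods with sparse sources [6, 7].

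Learning times have also been studied in high-dimensional statistics. Ben Arous et al. [8] showed that on-line gradient descent on a sphere of dimension $N$ needs about $N^3$ samples when the mean cost is of fourth order in the overlap with one hidden direction. Damian et al. [9] reduced this to $N^2$ for single index models by smoothing the cost. Ricci et al. [10] treated independent component analysis with one non-Gaussian direction. Auddy and Yuan [11] gave a batch method for instantaneous mixtures whose sample size is quadratic in the dimension.

However, these results do not tell us whether the natural gradient avoids the plateau when the channel has arbitrary phase. The analysis of [8] follows a single overlap. On a filter group, every delay gives a solution, and the drift of each overlap involves all the others through a convolution. No finite set of these quantities obeys closed equations.

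In this paper, we answer the question for one complex channel under cyclic convolution. There are two results.

* For whitened signals and a random all-pass channel, the natural gradient of the usual cost stays on a plateau for $N^{3-\delta}$ symbols. No smooth activation function in the class of Section 3, and no constant rate below a fixed bound, avoids this (Theorem 1).
* For $N$ a power of two and known nonzero kurtosis, the same metric with other cost functions converges within $N^2(\log N)^{O(1)}$ symbols on every invertible noiseless channel (Theorem 2).

Thus the usual rule is slower, by a factor of almost $N$, than another equivariant rule with the same order of memory and work per symbol.

Hierarchies of observables were used for tensor PCA in [12]. Our hierarchy consists of trees of products in time and frequency, and it closes because a large tree must be deep. Covariances of products of Fourier coefficients at a fixed offset, which underlie our new costs, were used in a batch method for multi-reference factor analysis [13]. We know of no earlier use of them along a chain of subgroups.

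## 2. Problem Formulation

Indices of vectors in $\mathbb C^N$ are taken modulo $N$. Put $\omega=e^{2\pi i/N}$ and $\hat v(a)=\sum_k v_k\omega^{-ak}$. We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{avg}$ for an arithmetic mean, $*$ for cyclic convolution and $S$ for the cyclic delay. The mixing and demixing models are

$$x_t=h*s_t,\qquad y_t=w_t*x_t=g_t*s_t,\qquad g_t=w_t*h,\tag{1}$$

where $t=0,1,\ldots$ numbers blocks of $N$ symbols. The model is exact when blocks are transmitted with a sufficient cyclic extension.

All source symbols are independent copies of a fixed sub-Gaussian variable $s$. We assume that $\mathbb E|s|^2=1$ and that $is$ has the same law as $s$, as for square QAM. The kurtosis is $\kappa=\mathbb E|s|^4-2$.

The goal is to make the global filter $g_t$ close to a pure delay times a unimodular number. When one block is considered, we omit $t$ and use subscripts for coordinates. Constants $C,c>0$ do not depend on $N$ or on the channel.

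## 3. Geometrical Structures and Natural Gradient

Identify a doubly FIR filter having $N$ taps with a polynomial modulo $z^N-1$. The filters with $\hat w(a)\ne0$ for all $a$ form a Lie group under $*$. As in [1], we give it the invariant metric $\|dw*w^{-1}\|^2$.

Second-order statistics determine $|\hat h|$. After whitening, it remains to search the all-pass subgroup

$$\mathcal A=\{w:\ \hat w(a)=e^{i\theta_a}\text{ for all }a\},$$

on which the metric is $\operatorname{avg}_a d\theta_a^2$. The determinant term of the usual cost vanishes on $\mathcal A$, leaving $\operatorname{avg}_k\rho(y_k)$, where $\rho$ is a negative log-density chosen by the user.

Call a smooth function *tame* if each of its derivatives is bounded by a polynomial. We assume that the activation function $\varphi=2\bar\partial\rho$ is tame, nonlinear, and of the form $\varphi(y)=yP(|y|^2)$ with $P$ real. Here $\partial,\bar\partial$ are the Wirtinger derivatives.

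Let $Y_a$ and $\Phi_a$ be the unitary Fourier transforms of $(y_k)$ and $(\varphi(y_k))$. The differential of the cost is $\operatorname{avg}_a\xi_a\,d\theta_a$, where $\xi_a=\operatorname{Im}(\Phi_a\bar Y_a)$. The natural gradient rule is therefore

$$\hat w_{t+1}(a)=\hat w_t(a)\,e^{-i\mu_t\xi_a}.\tag{2}$$

To first order in $\mu_t$, this is the skew part of the two-sided rule of [5], summed over a block with rate $\mu_t/N$ per symbol. The filter $g_t$ obeys the same recursion.

## 4. Statistics of One Learning Step

We write $X\prec b$ if $\|X\|_{L^p}\le C_{p,\eta}N^\eta b$ for all $p<\infty$ and $\eta>0$, uniformly in the indices, filters and rates under consideration. This relation is preserved by products and by maxima of polynomially many variables. It implies $\Pr(|X|>N^\eta b)\le N^{-A}$ for any fixed $\eta,A>0$ and large $N$.

Fix $g\in\mathcal A$ and put $m=\|g\|_\infty\ge N^{-1/2}$. Let $\mathbb E_0$ denote expectation for standard circular Gaussian sources. The next two lemmas are proved in the Appendix. They are uniform over tame functions with common polynomial bounds.

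**Lemma 1.** *For tame $\psi,F$ and deterministic $c\in\mathbb C^N$,*

$$\sum_kc_k\big(\psi(y_k)-\mathbb E\psi(y_k)\big)\prec\|c\|,\qquad \sum_ac_a\big(F(\Phi_a,Y_a)-\mathbb EF(\Phi_a,Y_a)\big)\prec\|c\|.$$

**Lemma 2.** *If $m\le N^{-1/4}$, there are $u_a\ge0$ with $\operatorname{avg}_au_a^2\le Cm^4$ such that, for tame $F$ and all $a,b$,*

$$\big|(\mathbb E-\mathbb E_0)F(\Phi_a,Y_a,\Phi_b,Y_b)\big|\prec u_a+u_b.$$

Consider first Gaussian sources, for which the $y_k$ are independent. Subtracting a real multiple of $y$ from $\varphi$ does not change $\xi$, so we may assume $\mathbb E_0\varphi(y_k)\bar y_k=0$. By rescaling the rates, we may also assume $\mathbb E_0|\varphi(y_k)|^2=2$. We have

$$\Phi_a\bar Y_a=N^{-1/2}\sum_p\Gamma_p\omega^{-ap},\qquad \Gamma_p=N^{-1/2}\sum_k\varphi(y_k)\bar y_{k-p}.$$

The term $\Gamma_0$ is real. For $p,p'\ne0$, pairing the time indices gives $\mathbb E_0\Gamma_p=\mathbb E_0\Gamma_p\Gamma_{p'}=0$ and $\mathbb E_0\Gamma_p\bar\Gamma_{p'}=2\delta_{pp'}$. Hence $\mathbb E_0\xi_a=0$ and $\mathbb E_0\xi_a\xi_b=\delta_{ab}-1/N$.

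The number $\chi(\mu)=\mathbb E_0e^{-i\mu\xi_a}$ does not depend on $a$, because $y_k\mapsto\omega^ky_k$ preserves the Gaussian law. Since $\mathbb E_0|\xi_a|^3\le C$, there is $\mu_0\in(0,1)$ such that, for large $N$,

$$|\chi(\mu)|\le1-\mu^2/3\qquad(0\le\mu\le\mu_0).\tag{3}$$

Now return to the true sources, with $m\le N^{-1/4}$. Applying Lemma 2 to $\xi_a\xi_b$ and to $\mu^{-2}(e^{-i\mu\xi_a}-1+i\mu\xi_a)$, we obtain

$$\|\mathbb E\xi\xi^T-I\|_{\rm Frob}\prec Nm^2,\qquad \operatorname{avg}_a\big|\mathbb Ee^{-i\mu\xi_a}-\chi(\mu)+i\mu\mathbb E\xi_a\big|\prec\mu^2m^2.\tag{4}$$

To describe the mean drift, define triple products in time and in frequency by

$$([u,v,w]_{\rm T})_k=Nu_k\bar v_kw_k,\qquad \widehat{[u,v,w]_{\rm F}}=\hat u\,\bar{\hat v}\,\hat w.$$

**Lemma 3.** *Define $d$ by $\hat d(a)=-i\hat g(a)\mathbb E\xi_a$. Put $T_1=[g,g,g]_{\rm T}$ and $T_2=[g,T_1,g]_{\rm F}$. There is a real $\beta=\beta(g)$, with $|\beta|\le C$, such that*

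$$\Big\|d+\frac{\beta}{2N}(T_1-T_2)\Big\|\le Cm^4.$$

*In particular $\|d\|\le Cm^2$.*

*Proof.* We have $\mathbb E\xi_a=\operatorname{Im}(\hat f(a)\overline{\hat g(a)})$, where $f_l=\mathbb E\varphi(y_0)\bar s_{-l}$. Expand $\varphi(y_0)$ in its summand $g_ls_{-l}$, and express the resulting expectations in terms of $y_0$ again. The symmetry of $s$ leaves

$$f_l=g_l\,\mathbb E\partial\varphi+\tfrac{\kappa}{2}|g_l|^2g_l\,\mathbb E\partial^2\bar\partial\varphi+\tfrac16\bar g_l^3\,\mathbb E\bar s^4\,\mathbb E\bar\partial^3\varphi+O(|g_l|^5),$$

with all derivatives evaluated at $y_0$. Both $\partial\varphi$ and $\partial^2\bar\partial\varphi$ are real, so the first term does not contribute to $\mathbb E\xi_a$.

Rotation invariance gives $\mathbb E_0\bar\partial^3\varphi=0$. Replacing the sources by Gaussian ones, one at a time, then gives $\mathbb E\bar\partial^3\varphi=O(\sum|g_l|^4)=O(m^2)$. The last two terms thus have Euclidean norm $O(m^4)$. The second term yields the assertion with $\beta=\frac\kappa2\mathbb E\partial^2\bar\partial\varphi$. ∎

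## 5. Length of the Plateau

Lemma 3 suggests a drift of order $N^{-3/2}$ in each coefficient, but its norm estimate gives only $N^{-1}$. We must show that $T_2$ stays spread out. Its own drift involves larger products, which we control simultaneously.

### 5.1. Trees

A *coordinate* of a vector is its inner product with an element of the standard basis or of the orthonormal Fourier basis. Let $\|v\|_*$ be $\sqrt N$ times the largest modulus of a coordinate. Then $\|v\|\le\|v\|_*\le\sqrt N\|v\|$. Each triple product is $N$ times a coordinatewise product in one of these bases. Therefore

$$\|[u,v,w]\|\le\|u\|\,\|v\|_*\|w\|_*,\tag{5}$$

and the Euclidean norm may be placed on any of the three factors.

A *tree* is an expression built by triple products from *leaves* $S^pg$. A tree with $j$ products, or *nodes*, has $2j+1$ leaves. Fix $0<\delta<1$ and put

$$\varepsilon=\delta/40,\qquad\Lambda=N^{7\varepsilon},\qquad B_j=N^{(9j+1)\varepsilon},\qquad J=3^{\lceil1/\varepsilon\rceil}.$$

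These weights gain a factor at every node:

$$B_{j_1}B_{j_2}B_{j_3}=B_j/\Lambda\qquad(j=j_1+j_2+j_3+1).\tag{6}$$

Call $g\in\mathcal A$ *dispersed* if $\|V\|_*\le B_j$ for every tree $V$ with $j\le J$ nodes. In particular, $m\le N^{-1/2+\varepsilon}$. We regard a coordinate of a tree as a function of the phases $\theta_a$ of $\hat g$, and write $\Delta=\sum_a\partial^2/\partial\theta_a^2$.

**Lemma 4.** *Let $O$ be a coordinate of a tree $V$ with $j\le J+2$ nodes.*

1. *If $g$ is dispersed, then $\|V\|_*\le B_j$ also for $j=J+1,J+2$.*
2. *If $g$ is dispersed and $1\le j\le J$, then $\|\nabla O\|+\|\nabla^2O\|_{\rm Frob}\le CB_j/(\Lambda\sqrt N)$.*
3. *We have $O=\sum_{\lambda=1}^{(2j+1)^2}O_\lambda$ with $\Delta O_\lambda=-\lambda O_\lambda$. Each $O_\lambda$ is a linear combination of coordinates of trees with $j$ nodes, and the moduli of its coefficients sum to at most $C$.*
4. *If $g$ is uniform on $\mathcal A$, then $\|V\|_*\prec1$.*

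*Proof.* Vary one leaf and keep the others fixed. By (5), the resulting linear or antilinear map has norm at most the product of the $*$-norms of the subtrees branching off the path to that leaf. Suppose that the path passes through $D$ nodes and that these subtrees obey their bounds. By (6), the norm is at most $B_j\Lambda^{-D}$.

(1) If $j>J$, some leaf has $D\ge1/\varepsilon$. The subtrees off its path have at most $j-D\le J$ nodes. Hence $\|V\|_*\le\sqrt N B_jN^{-7}$.

(2) A phase direction $\zeta\in\mathbb R^N$ changes a leaf at speed $\|\zeta\|/\sqrt N$. This bounds the gradient. Differentiating one leaf twice gives a diagonal matrix, whose entries have the same moduli as that leaf's contribution to the gradient.

For two different leaves, consider the node where their paths separate. Let its subtree have $j'$ nodes and branches $V_1,V_2,V_3$, with the two leaves in $V_1$ and $V_2$. Up to conjugations, the contribution to the Hessian is

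$$N\,U_1^T\operatorname{diag}\big(\tau_x\langle V_3,x\rangle\big)U_2,$$

where $x$ runs over the basis used at that node. The path bound gives $\|\tau\|\le B_j/B_{j'}$ and $\|U_r\|_{\rm op}\le B_{j_r}/\sqrt N$. Also $|\langle V_3,x\rangle|\le B_{j_3}/\sqrt N$. By (6), the Frobenius norm is at most $B_j/(\Lambda\sqrt N)$.

(3) The function $O$ is a combination of characters $e^{i\alpha\cdot\theta}$ with $\sum\alpha_a=1$ and $\sum|\alpha_a|\le2j+1$. Thus $-\Delta$ has only the stated eigenvalues on it. By Lagrange interpolation, each $O_\lambda$ is a fixed polynomial in $\Delta$ applied to $O$. Now

$$\Delta=\operatorname{avg}_pD_pD_{-p},\qquad D_p=\sum_a\omega^{-ap}\,\partial/\partial\theta_a.$$

Moreover, $D_pO$ is a sum of $2j+1$ terms. Each is $\pm i$ times a coordinate of the same tree with one leaf delayed by $\pm p$. The assertion follows.

(4) Use induction on $j$. The mean of $O$ is zero, and the path bound with the induction hypothesis gives $\|\nabla O\|\prec N^{-1/2}$. The Gaussian inequality $\|f-\mathbb Ef\|_{L^p}\le C_p\big\|\,\|\nabla f\|\,\big\|_{L^p}$ [15] applies, since a uniform phase is a Lipschitz image of a Gaussian variable. ∎

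### 5.2. Evolution of the Trees

Let $g^+$ be the result of one step of (2) with rate $\mu\le\mu_0$. If $m\le N^{-1/2+\varepsilon}$, then (4), and Lemma 1 applied to $(e^{-i\mu\xi_a}-1)/\mu$, give

$$g_k^+=\chi(\mu)g_k+\mu d_k+\mu\mathcal M+e,\qquad\mathbb E\mathcal M=0,\quad\mathcal M\prec N^{-1/2},\quad e\prec\mu^2N^{-1/2}.\tag{7}$$

For larger trees we use the following estimate.

**Lemma 5.** *Let $g$ be dispersed and $\mu\le\mu_*:=N^{-1/2+3\varepsilon}$. A coordinate $O$ of a tree with $1\le j\le J$ nodes satisfies*

$$O(g^+)=O(g)+\tfrac12\mu^2\Delta O(g)+\mu\mathcal M+e,$$

*where $\mathbb E\mathcal M=0$ and*

$$\mathcal M\prec N^{-\varepsilon}\frac{B_j}{\sqrt N},\qquad e\prec\big(\mu^2N^{-\varepsilon}+\mu N^{18\varepsilon-1}\big)\frac{B_j}{\sqrt N}.$$

*Proof.* For each tree with $0\le j\le J$ nodes, write $V(g^+)=V+V'+V''+R$. Here $V'$ and $V''$ are the first and second Taylor terms in the increment $-\mu\xi$.

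Lemma 3 gives $\|\mathbb E\xi\|\le C$. Hence Lemma 1 gives $\sum_ac_a\xi_a\prec\|c\|$ for deterministic $c$. The gradient bound now shows that $\|V'\|_*\prec\mu B_j$. We claim that

$$\|V''+R\|\prec\mu^2B_j,\qquad\|R\|\prec\mu^3N^{3\varepsilon}B_j,\tag{8}$$

with an additional factor $1/\Lambda$ in both bounds when $j\ge1$.

For leaves, this follows from $\xi_a\prec1$. The first bound implies $\|V''+R\|_*\prec\mu N^{3\varepsilon}B_j$. At a node, expand the triple product, splitting each branch into $V$, $V'$ and $V''+R$.

* Every term beyond first order contains a factor $V''+R$ or two factors $V'$.
* Every term of the new remainder contains a single $R$, or a factor $V''+R$ and another perturbed factor, or three factors $V'$.

Thus (5) and (6) prove (8) by induction.

Take $\mu\mathcal M$ to be the centered increment of $O$. Its bound follows from Lemma 4(2) and (8).

The mean of the first Taylor term is $\mu$ times a sum in which one leaf $S^pg$ is replaced by $S^pd$. Both $S^pT_1$ and $S^pT_2$ are trees. By Lemmas 3 and 4(1), this mean is at most

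$$C\mu\big(B_{j+2}N^{-3/2}+B_jm^4\big)\le C\mu N^{18\varepsilon-1}B_j/\sqrt N.$$

By (4) and Lemma 4(2), the mean of the second term differs from $\frac12\mu^2\Delta O$ by a quantity $\prec\mu^2N^{-5\varepsilon}B_j/\sqrt N$. Finally, (8) bounds the remainder by $\mu^2N^{-\varepsilon}B_j/\sqrt N$. ∎

### 5.3. The Lower Bound

These estimates lead to our first result.

**Theorem 1.** *Fix the source law, the activation function, $\delta\in(0,1)$ and $A\ge2$. Let $h$ be uniform on $\mathcal A$, and let $w_0\in\mathcal A$ be fixed. Run (2) with either*

* *a constant rate $0<\mu\le\mu_0$, which may depend on $N$, or*
* *any deterministic schedule with $0\le\mu_t\le N^{-1/2}$.*

*For large $N$, with probability at least $1-N^{-A}$,*

$$\|g_t\|_\infty\le N^{-1/2+\delta}\qquad\text{for all }t\le N^{2-\delta},$$

*that is, during the first $N^{3-\delta}$ symbols. For a constant rate with $N^{-1+\delta}\le\mu\le\mu_0$, the same bound holds for all $t\le N^A$.*

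Since $\|g_t\|=1$, no source symbol supplies more than a fraction $N^{-1+2\delta}$ of the power of an output symbol during this time.

*Proof.* Suppose that, before a stopping time $\tau$,

$$X_{t+1}=a_tX_t+\mu_t\mathcal M_t+e_t.$$

Assume that $a_t$ is deterministic with $|a_t|\le1-\mu_t^2/3$, that $\mathcal M_t\prec b$ is a martingale difference, and that $e_t\prec\mu_t^2b+\mu_tb'$. Put $\pi_u=\prod_{u<v<t}(1-\mu_v^2/3)$. Telescoping gives $\sum_{u<t}\mu_u^2\pi_u\le3$. Solving the recursion and applying Burkholder's inequality to the stopped martingale, we get

$$(|X_t|-|X_0|)_+\mathbf 1_{\{t\le\tau\}}\prec b+H_tb',\qquad H_t=\sum_{u<t}\mu_u\pi_u.\tag{9}$$

By the Cauchy–Schwarz inequality, $H_t\le\sqrt{3t}$. For a constant rate, also $H_t\le3/\mu$. Thus $H_t\le CN^{1-\delta/2}$ over each time range in the theorem.

Suppose first that all rates are at most $\mu_*$. This includes the variable schedules, even after the normalization of $\varphi$. Let $\tau$ be the first time at which $g_t$ is not dispersed.

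By Lemmas 4(3) and 5, estimate (9) applies to each $O_\lambda$, with

$$a_t=1-\lambda\mu_t^2/2,\qquad b=N^{-\varepsilon}B_j/\sqrt N,\qquad b'=N^{18\varepsilon-1}B_j/\sqrt N.$$

By (7) and Lemma 3, it applies to the time coordinates of leaves, with $a_t=\chi(\mu_t)$ and $j=0$. The Fourier coordinates of leaves always have modulus $N^{-1/2}$.

The filter $g_0$ is uniform, so Lemma 4(4) controls the initial values. Since $18\varepsilon-\delta/2=-2\varepsilon$, we obtain

$$O(g_t)\mathbf 1_{\{t\le\tau\}}\prec N^{-\varepsilon}B_j/\sqrt N.$$

At time $\tau$, some coordinate exceeds $B_j/\sqrt N$. There are only polynomially many coordinates and times. Hence $\tau$ lies in the time range with probability at most $N^{-A}$.

It remains to treat a constant rate $\mu>\mu_*$. Let $\tau$ be the first time at which $\|g_t\|_\infty>N^{-1/2+\varepsilon}$. Use (7) with $|d_k|\le Cm^2$. Then (9) applies with $b=N^{-1/2}$, $b'=N^{-1+2\varepsilon}$ and $H_t\le3N^{1/2-3\varepsilon}$. It gives $\|g_t\|_\infty\mathbf 1_{\{t\le\tau\}}\prec N^{-1/2}$, and we conclude as before. ∎

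## 6. Learning Algorithm on a Chain of Subgroups

The usual cost asks the filter to choose one of $N$ delays at once. We now let it choose the delay one binary digit at a time.

Assume that $N=2^n$ and that $\kappa\ne0$ is known. Let $\mathcal A_l$ consist of the all-pass filters whose taps lie at multiples of $2^l$. Then

$$\mathcal A=\mathcal A_0\supset\mathcal A_1\supset\cdots\supset\mathcal A_n.$$

Fix $l<n$ and put $M=N/2^l$. An element of $\mathcal A_l$ has a frequency response of period $M$, with phases $\theta_b$, $b\in\mathbb Z_M$.

Let $U_b$ be the unitary transform of the decimated output $(y_{2^lk})_{k\in\mathbb Z_M}$, and write $b'=b+M/2$. Define

$$\mathcal E=M^{-1/2}\sum_k(-1)^k|y_{2^lk}|^2=M^{-1/2}\sum_bU_b\bar U_{b'}.$$

Our cost on $\mathcal A_l$ is $-\mathcal E^2/\kappa$. Its natural gradient is $4\xi$, where from now on

$$\xi_b=\kappa^{-1}\sqrt M\,\mathcal E I_b,\qquad I_b=\operatorname{Im}(U_b\bar U_{b'}).\tag{10}$$

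Put $\zeta=n^{-2}$. The algorithm is as follows.

1. Let $p_a$ be the mean of $|\hat x_t(a)|^2/N$ over $Nn^2$ blocks. Set $\hat w(a)=\big((1-N^{-1/2}/3)/p_a\big)^{1/2}$.
2. For $l=0,\ldots,n-1$, multiply $w$ by a uniformly random element of $\mathcal A_l$. Then process $M\zeta^{-252}$ new blocks by

$$\hat w(a)\leftarrow\hat w(a)\exp\big(-i\gamma\,\xi_{a\bmod M}/2\big),\qquad\gamma=\zeta^{198}/M.\tag{11}$$

The powers of $\zeta$ are chosen for a short proof and are not tuned.

The variables $|\hat s(a)|^2/N$ are uniformly subexponential with mean one. By Bernstein's inequality, step 1 ensures

$$1-N^{-1/2}\le|\hat g(a)|^2\le1\quad\text{for all }a,\tag{12}$$

except with probability $2Ne^{-cn^2}$. Step 2 preserves (12), which we assume below.

For $0\le r<2^l$, let $G_r(b)$ be the length $M$ frequency response of the polyphase component $(g_{2^lk+r})_k$. By Parseval's identity, $P_b=\sum_r|G_r(b)|^2$ lies in $[1-N^{-1/2},1]$. Define real vectors $Z$ and $v_b$ by

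$$Z_r=\sum_k(-1)^k|g_{2^lk+r}|^2=\operatorname{avg}_{b<M/2}\operatorname{Re}\big(G_r(b)\overline{G_r(b')}\big),\qquad (v_b)_r=\operatorname{Im}\big(G_r(b)\overline{G_r(b')}\big).$$

**Lemma 6.** *For fixed $g$ satisfying (12),*

$$\mathbb E\xi_b=v_b\cdot Z,\qquad\Big\|\sum_{b<M/2}c_b\xi_b\Big\|_{L^p}\le C_p\sqrt M\|c\|,\qquad\mathbb E\xi_b^2=M\vartheta+O(\sqrt M),$$

*where $\vartheta\in[0,C]$ does not depend on $b$.*

*Proof.* The statistic $\mathcal E$ is a centered Hermitian form in $s$. If its matrix is $T$, then $\mathbb E\mathcal E^2=\|T\|_{\rm Frob}^2+\kappa\sum_jT_{jj}^2$. For each $r$, there are $M$ diagonal entries $\pm Z_r/\sqrt M$. Hence

$$\mathbb E\mathcal E^2=\operatorname{avg}_bP_bP_{b'}+\kappa\|Z\|^2.$$

The first term is invariant under $\mathcal A_l$. Differentiation in $\theta_b$ gives the first assertion.

The centered forms $\mathcal E$ and $\sum c_bI_b$ have Frobenius norms at most $1$ and $\|c\|$. A centered quadratic form in independent sub-Gaussian variables has $L^p$ norm at most $C_p$ times its Frobenius norm [17]. Hölder's inequality gives the second assertion.

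A joint cumulant of $k$ variables among the $U_b,\bar U_b$ vanishes for odd $k$, and is $O(M^{1-k/2})$ otherwise. The only nonzero cumulants of order two are $\mathbb E|U_b|^2=P_b$. Thus $\mathbb EI_b^2=P_bP_{b'}/2+O(1/M)$.

Expand $\operatorname{Cov}(\mathcal E^2,I_b^2)$ over the partitions that connect the four factors of $\mathcal E^2$ to those of $I_b^2$. There is a prefactor $1/M$, and there are two summation indices. If both indices remain free, no factor of $\mathcal E^2$ lies in a pair. These four factors cannot form a block by themselves, so the cumulants contribute $O(M^{-2})$. If one index remains free, some block has size at least four, since a connected pairing fixes both. The cumulants then contribute $O(M^{-1})$.

Every partition therefore gives $O(1/M)$. Take $\vartheta=\mathbb E\mathcal E^2/(2\kappa^2)$. ∎

The drift is linear in $Z$. Its initial random value, of order $M^{-1/2}$, can therefore grow exponentially.

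## 7. Convergence of the Learning Algorithm

We measure the error at the beginning of stage $l$ by

$$e_l=1-\max_r\operatorname{avg}_{b\in\mathbb Z_M}|G_r(b)|.$$

Then $e_0\le N^{-1/2}$, and after the last stage $e_n=1-\|g\|_\infty$.

**Lemma 7.** *For large $N$, conditionally on any past for which (12) holds and $e_l\le\zeta^{44}$, we have $e_{l+1}\le e_l+2\zeta^{45}$ with probability $1-O(\zeta)$.*

*Proof.* All averages in this proof are over $0\le b<M/2$. Time $t$ counts the blocks of this stage, so $\gamma t\le\zeta^{-54}$ and $\gamma^2Mt\le\zeta^{144}$.

Let $r_0$ attain the maximum in $e_l$. Write

$$G_{r_0}(b)\overline{G_{r_0}(b')}=A_be^{i\psi_b},\quad A_b\ge0,\qquad\epsilon_b=\sum_{r\ne r_0}|G_r(b)G_r(b')|.$$

The numbers $A_b,\epsilon_b\in[0,1]$ are constant during the stage. They satisfy $\operatorname{avg}(1-A_b)\le2\zeta^{44}$ and $\operatorname{avg}\epsilon_b\le2\zeta^{44}$.

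Initially the $\psi_b$ are independent and uniform. Since $\xi_{b'}=-\xi_b$, a step changes $\psi_b$ by $-\gamma\xi_b$, and it rotates all products $G_r(b)\overline{G_r(b')}$ by this angle. Split $Z=(X,Z')$, where $X=Z_{r_0}=\operatorname{avg}A_b\cos\psi_b$.

*Step 1: the noise.* Let $\nu_b$ be the largest modulus, during the stage, of the martingale part of $\psi_b$. Lemma 6 and Doob's inequality give $\mathbb E\nu_b^2\le C\zeta^{144}$. Taylor's formula gives

$$Z(t)=Z(0)+\gamma\sum_{u<t}\big(\operatorname{avg}_bv_b(u)v_b(u)^T-\tau_uI\big)Z(u)+W(t),\tag{13}$$

where $\tau_u=\gamma M\vartheta(u)/2\le C\zeta^{198}$. The error $W$ consists of four parts. By Lemma 6, their sizes in one step are:

* a first-order martingale difference of $L^2$ norm $O(\gamma)$;
* a second-order martingale difference of $L^2$ norm $O(\gamma^2M)$;
* a bias $O(\gamma^2\sqrt M)$ from replacing $\mathbb E\xi_b^2$ by $M\vartheta$;
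* a Taylor remainder of mean norm $O(\gamma^3M^{3/2})$.

Consequently $\mathbb E\max_t\|W(t)\|\le C\zeta^{72}M^{-1/2}$.

*Step 2: a good event.* With probability $1-O(\zeta)$,

$$\begin{gathered}|X(0)|\ge\zeta^4M^{-1/2},\qquad\|Z'(0)\|+\max_t\|W(t)\|\le\zeta^{21}M^{-1/2},\\ \operatorname{avg}A_b^2\sin^2\psi_b(0)\ge\zeta^2/16,\qquad\operatorname{avg}\nu_b\le\zeta^3.\end{gathered}\tag{14}$$

To see this, note that at least half of the $A_b$ are at least $1/2$. The Bessel bound $|J_0(u)|\le(1+cu^2)^{-1/4}$ shows that the characteristic function $f$ of $\sqrt M X(0)$ satisfies $|f(u)|\le(1+c'u^2)^{-1/8}$. Esseen's inequality [16] gives

$$\Pr(|\sqrt MX(0)|\le x)\le Cx\int_{|u|\le1/x}|f(u)|\,du\le Cx^{1/4},$$

which proves the first bound. The others follow from Markov's inequality, Step 1, and the estimates $\mathbb E\|Z'(0)\|^2\le4\zeta^{44}/M$ and $\Pr(|\sin\psi_b(0)|<\zeta)\le\zeta$.

Assume (14) and $X(0)>0$. If $X(0)<0$, replace $\psi_b$ by $\psi_b+\pi$ and $(Z,v_b)$ by $(-Z,-v_b)$. This leaves the equations unchanged, and exchanges even and odd taps in Step 5.

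*Step 3: growth of $X$.* Put $\sigma_t=\gamma\sum_{u<t}X(u)$ and $\bar\sigma_t=\min(\sigma_t,\zeta^3)$. We show by induction that

$$X(t)\ge\tfrac12\zeta^4M^{-1/2}+\tfrac1{30}\zeta^2\bar\sigma_t,\qquad\|Z'(t)\|\le\zeta^{16}X(t).\tag{15}$$

Suppose that this holds at all times $u<t$. Then $|v_b\cdot Z|\le2X$ at those times, so $|\psi_b(u)-\psi_b(0)|\le2\sigma_u+\nu_b$. As long as $\sigma_u\le\zeta^3$, it follows that $\operatorname{avg}A_b^2\sin^2\psi_b(u)\ge\zeta^2/20$. The $X$ component of (13) gives

$$X(t)\ge\tfrac12\zeta^4M^{-1/2}+\tfrac1{20}\zeta^2\bar\sigma_t-3\zeta^{60}\sigma_t.$$

Since $\sigma_t\le\zeta^{-54}$, we have $\sigma_t\le\zeta^{-57}\bar\sigma_t$. This proves the first inequality of (15).

The other components give $\|Z'(t)\|\le\zeta^{21}M^{-1/2}+5\zeta^{44}\sigma_t$. Also $\|Z'(t)\|\le\operatorname{avg}\epsilon_b\le2\zeta^{44}$. Together these imply

$$\|Z'(t)\|\le\zeta^{21}M^{-1/2}+5\zeta^{41}\bar\sigma_t\le\zeta^{16}X(t),$$

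which completes the induction.

By (15), $\sigma_t$ reaches $\zeta^3$ while $\gamma t\le C\zeta^{-2}n$. Thereafter $X\ge\zeta^5/30$. At the end of the stage, therefore, $\sigma_t\ge\zeta^{-49}/60$.

*Step 4: alignment of the phases.* Subtract from $\psi_b$ its martingale part, and call the result $\tilde\psi_b$. By (15),

$$\tilde\psi_b(t+1)=\tilde\psi_b(t)-\gamma X(t)\big(A_b\sin\tilde\psi_b(t)+f_b(t)\big),\qquad|f_b(t)|\le\zeta^{16}\epsilon_b+\nu_b.$$

Put $\eta_b=\zeta^{16}\epsilon_b+2\zeta^{47}$. If $A_b<2\eta_b$, then $A_b(1-\cos\psi_b)\le4\eta_b$ at all times.

Otherwise let $\beta_b=\arcsin(\eta_b/A_b)$. Suppose that $\nu_b\le\zeta^{47}$ and $\beta_b\le|\psi_b(0)|\le\pi-\beta_b$. In this range, each step moves $\tilde\psi_b$ toward zero by at least $\gamma X(t)\zeta^{47}$. Every step has length at most $2\gamma$. By Step 3, $|\tilde\psi_b|$ enters $[0,\beta_b+2\gamma]$ and stays there. Hence $A_b(1-\cos\psi_b)\le C\eta_b$ at the end of the stage.

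The two suppositions fail with probabilities at most $C\zeta^{50}$ and $\eta_b/A_b$. On failure we use the bound $2A_b$. Thus the final value of

$$\mathcal D=\operatorname{avg}A_b(1-\cos\psi_b),$$

multiplied by the indicator of (14), has expectation $O(\zeta^{47})$. Outside a further event of probability $O(\zeta)$, we have $\mathcal D\le\zeta^{46}$.

*Step 5: the next polyphase component.* The even taps of component $r_0$ have response $(G_{r_0}(b)+G_{r_0}(b'))/2$. With $\alpha_b=|G_{r_0}(b)|+|G_{r_0}(b')|$, we have

$$\alpha_b-|G_{r_0}(b)+G_{r_0}(b')|\le\min\{\alpha_b,\ 2A_b(1-\cos\psi_b)/\alpha_b\}.$$

Since $\operatorname{avg}(1-\alpha_b/2)=e_l$, the fraction of indices with $\alpha_b<\zeta$ is at most $2e_l$. Averaging gives $e_{l+1}\le e_l+\mathcal D/\zeta+\zeta e_l\le e_l+2\zeta^{45}$. ∎

For large $N$, we have $N^{-1/2}+2n\zeta^{45}\le\zeta^{44}$. Lemma 7 therefore applies to all $n$ stages, with total failure probability $O(n\zeta)=O(1/n)$. At the end, $\|g\|\le1$ and $\|g\|_\infty\ge1-\zeta^{44}$.

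The moduli $|\hat g(a)|$ after step 1 depend only on the sources, and the first randomization makes the phases uniform. All later updates depend only on the outputs. Each block needs a bounded number of fast Fourier transforms. We have thus proved the following theorem.

**Theorem 2.** *Let $N=2^n$ be large, and let the source have known kurtosis $\kappa\ne0$. For every channel in model (1) with $\hat h(a)\ne0$ for all $a$, the algorithm of Section 6 uses $N^2n^{O(1)}$ symbols. With probability $1-O(1/n)$, it returns $w$ such that $w*h$ is within Euclidean distance $1/n$ of a pure delay times a unimodular number.*

*The law of $w*h$ does not depend on $h$. The algorithm reads each block once, stores $O(N)$ numbers, and performs $O(\log N)$ arithmetic operations per symbol.*

## 8. Conclusion

For one complex channel under cyclic convolution, an invariant metric does not by itself remove the plateau. With the usual cost, the natural gradient rule for whitened signals needs at least $N^{3-o(1)}$ symbols on a random all-pass channel, for all the rates covered by Theorem 1. With costs adapted to a chain of subgroups, the same metric gives global convergence from $N^{2+o(1)}$ symbols under the assumptions of Theorem 2.

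Both results are asymptotic, and the power of $\log N$ in our proof is too large to indicate practical performance. We have not proved that the usual rule converges after $N^{3+o(1)}$ symbols, or that the exponent two is optimal. Several channels, linear convolution without cyclic extension, and the truncated cascade of [1] with simultaneous amplitude adaptation are not covered.

## Appendix: Proofs of Lemmas 1 and 2

We use the following moment inequality [14]. Let $f$ be a function of independent variables, and let $\delta_jf$ be its change when variable $j$ is independently resampled. Then, for $p\ge2$,

$$\|f-\mathbb Ef\|_{L^p}\le C_p\Big\|\Big(\sum_j|\delta_jf|^2\Big)^{1/2}\Big\|_{L^p}.\tag{16}$$

*Proof of Lemma 1.* We have $y_k\prec1$. Resampling $s_j$ changes $y_k$ by $g_{k-j}\delta_js_j$. The change of $\sum_kc_k\psi(y_k)$ is therefore

$$\delta_js_j\sum_kc_k\,\partial\psi(y_k)g_{k-j}+\overline{\delta_js_j}\sum_kc_k\,\bar\partial\psi(y_k)\bar g_{k-j}+R_j,\tag{17}$$

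where $|R_j|\le K\sum_k|c_k||g_{k-j}|^2$ for a common $K\prec1$. Convolution with each of $g$, $\bar g$ and $|g|^2$ has operator norm one. So the Euclidean norm of (17) over $j$ is at most $K'\|c\|$, with $K'\prec1$ not depending on $c$. Now (16) gives the first assertion.

In particular $\Phi_a,Y_a\prec1$, since $\varphi$ is odd. Apply (17) to $\Phi_a$, and split $\partial\varphi(y_k)$ and $\bar\partial\varphi(y_k)$ into their means and centered parts. The first assertion and $|\hat g|=1$ give $\delta_j\Phi_a\prec N^{-1/2}$. The same bound holds for $\delta_jY_a$.

Now expand the change of $\sum_ac_aF(\Phi_a,Y_a)$. Its second-order remainder is $\prec\sum_a|c_a|/N\le\|c\|/\sqrt N$ for each $j$. By unitarity of the transform, its linear part consists of terms $\sum_kb_k\delta_j\varphi(y_k)$, $\sum_kb_k\delta_jy_k$ and their conjugate analogues. The random coefficients satisfy $\|b\|\prec\|c\|$ and do not depend on $j$. The pointwise bound for (17) applies to these terms, and (16) completes the proof. ∎

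*Proof of Lemma 2.* Write $g^{(r)}$ for any coordinatewise monomial of degree $r$ in $g,\bar g$. Put

$$u_a=m^2+\sum|\widehat{g^{(3)}}(a)|,$$

where the sum is over the four cubic monomials. Then $u_a\le Cm$ and $\operatorname{avg}u_a^2\le Cm^4$.

Let each $s_j$ independently have the source law with probability $\tau$, and the Gaussian law otherwise. It suffices to bound $d\,\mathbb EF/d\tau$. This derivative is the sum over $j$ of the effects of switching the law of $s_j$.

The two laws have equal moments through order three, and their odd moments vanish. Expand in $s_j$ about zero, and then expand the fourth derivatives back to the actual value of $s_j$. Each effect becomes a linear combination of fourth derivatives $\mathbb E\partial_j^4F$, with bounded coefficients independent of $j$, plus a sixth-order remainder. Here $\partial_j^r$ denotes any derivative of order $r$ in $s_j,\bar s_j$. The remainder averages sixth derivatives, with $s_j$ frozen at a value $z$, against weights with bounded moments.

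By the chain rule, these derivatives are sums of products of a derivative of $F$ with derivatives of its arguments. First derivatives of $\sqrt N\,Y_a$ have modulus at most one, and higher ones vanish. For $\Phi_a$,

$$D_r:=\sqrt N\,\partial_j^r\Phi_a=\sum_k\varphi^{(r)}(y_k)\,g^{(r)}_{k-j}\,\omega^{-ak},$$

where $\varphi^{(r)}$ is the corresponding derivative of $\varphi$. The proof of Lemma 1 bounds the centered part by $m^{r-1}$. The mean has modulus $|\mathbb E\varphi^{(r)}(y_0)|\,|\widehat{g^{(r)}}(a)|$, which vanishes for even $r$. Hence

$$D_1\prec1,\qquad D_2\prec m,\qquad D_r\prec u_a\quad(3\le r\le6).$$

If $s_j$ is frozen at $z$, each mean $\mathbb E\varphi^{(r)}(y_k)$ changes by at most $C(1+|z|)^C|g_{k-j}|$. Since $\sum|g_k|^{r+1}\le m^{r-1}$ and $\sum|g_k|\le\sqrt N$, the displayed bounds and $\Phi_a,Y_a\prec1$ remain valid up to a power of $1+|z|$.

A product with $k\ge2$ differentiated arguments has the factor $N^{-k/2}$ and total order four or six. After summation over $j$, it is

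* $\prec u_a+u_b$ if $k=2$;
* $\prec N^{-1/2}m\le m^2$ if $k=3$;
* $\prec N^{-1}\le m^2$ if $k\ge4$.

For $k=1$ and order six, use $D_6\prec\sum|g_k|^6\le m^4$. The sum over $j$ is then $\prec\sqrt Nm^4\le m^2$.

For $k=1$ and order four, the derivative of $F$ does not depend on $j$, so we sum over $j$ first:

$$\sum_j\partial_j^4\Phi_a=\Big(\sum_lg_l^{(4)}\Big)N^{-1/2}\sum_k\varphi^{(4)}(y_k)\omega^{-ak}\prec m^2.$$

The last bound follows from Lemma 1, because $\varphi^{(4)}$ is odd. Integration over $\tau\in[0,1]$ proves the lemma. ∎
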